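# A converse to the monotone concave method: An application to the well-posedness of Bellman equations with recursive utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

A change of utility scale can turn a Bellman operator into a monotone concave operator. We show that uniqueness in all Markov environments forces such a scale to exist. We consider continuous, strictly monotone recursive preferences whose constant programs have stable utilities filling an open interval. If utility is unique on every finite Markov chain, then a single scale makes all the associated operators weakly concave (subhomogeneous). The converse holds for real-analytic preferences with positive derivatives.

When such an analytic aggregator $W$ is combined with expected utility, there is an explicit test. Consider all continuous stochastic programs whose state space is exhausted by invariant compact sets. Their Bellman equations all have a unique continuous solution, reached by value iteration, if and only if $W_y(c,y)v(y)\le v(W(c,y))$ for some positive concave function $v$. A non-analytic example shows that uniqueness does not imply strict concavity in any scale, and that Koopmans' postulates do not imply strong time perspective.

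*Keywords:* Dynamic Programming; Bellman Equation; Recursive Utility; Concave Operators

*JEL Classification:* C61, D81, D90

## 1 Introduction

A recursive preference is specified by an aggregator $W(c,y)$, which combines current consumption with a certainty equivalent of future utility. Lifetime utility and the value function are defined only implicitly, as fixed points. The specification is useful only if these fixed points are unique, and one would like to read this off the preference before choosing a technology or a shock process.

The classical tool is the discounting condition of Blackwell (1965). Le Van, Morhaim and Vailakis (2008) proposed another. They exponentiate the Bellman operator, observe that the result satisfies $\widehat T(\alpha f)=\alpha^\beta\widehat Tf$, and apply the theory of monotone concave operators of Krasnosel'skii (1964). Concavity has since become a main tool for recursive utility. It underlies the Thompson aggregators of Marinacci and Montrucchio (2010), and the results of Bloise and Vailakis (2018), Marinacci and Montrucchio (2019), Ren and Stachurski (2021) and Montrucchio and Stanca (2026).

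These papers give sufficient conditions for uniqueness. Exact conditions are available for the Epstein–Zin functional form in a given environment; see Borovička and Stachurski (2020), and Stachurski and Zhang (2026), who also use changes of scale. Bloise, Le Van and Vailakis (2024) trace multiple values of a program back to multiple recursive utilities. Two questions remain. Which preferences give a unique utility in every environment? And is any such preference beyond the reach of the concave method?

We study these questions for continuous, strictly monotone preferences whose constant programs have stable utilities filling an open interval, possibly unbounded. The first result (Theorem 3.1) needs neither smoothness nor expected utility. Either some finite Markov chain has at least three separated solutions, or one change of scale makes the operators of all finite chains weakly concave. For real-analytic preferences with positive derivatives, the second alternative is equivalent to uniqueness on all finite chains.

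The main result (Theorem 3.3) concerns such analytic aggregators under expected utility, as in Kreps and Porteus (1978). Every continuous stochastic program whose state space is exhausted by invariant compact sets is well posed if and only if some positive concave function $v$ satisfies

$$W_y(c,y)\,v(y)\le v(W(c,y))\qquad\text{for all }c,y.$$

The choice $v=1$ is Blackwell's condition in weak form, and $v(y)=y$ is the subhomogeneity of Thompson aggregators. No strict inequality is needed. This matters, because Epstein–Zin preferences with risk aversion and elasticity of substitution above one lie exactly on the boundary of the condition.

The closest earlier result is due to Koopmans, Diamond and Williamson (1964). They start from a given deterministic utility satisfying the postulates of Koopmans (1960), which include uniform continuity. Adapting the construction of Haar measure, they find a scale in which postponement never enlarges a utility difference. They call this *weak time perspective*. We borrow their covering construction. What is new in Section 2 is that it works for maps of several variables, and that a condition on fixed points can replace uniform continuity. Theorem 3.4 shows that the strict form of their conclusion, *strong time perspective*, can fail in every scale. We know of no earlier such example. Our converse also differs from that of Bessaga (1959), whose metric depends on the operator and need not come from a utility scale.

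The underlying idea is scalar. A finite event tree, with continuation utility $y$ at some of its leaves, defines an increasing function $G(y)$. Joining those leaves to the root produces a Markov chain whose solutions are the fixed points of $G$. Uniqueness therefore prevents any tree from stretching an interval over itself. Lotteries can move any utility level to any other, so no tree can stretch a very short interval into a long one. Counting the images of a short interval needed to cover a long one then gives the scale.

Our conditions characterize uniqueness in all environments at once; a particular program can be well posed without them. We do not treat utilities at the endpoints of the utility interval, or programs with unbounded growth.

Section 2 proves an abstract converse theorem. Section 3 applies it to general certainty equivalents, then to expected utility, and ends with the counterexample. Auxiliary proofs are in Section 4.

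## 2 A Converse Theorem

Let $I\subseteq\mathbb R$ be a nonempty open interval. An *operation* is a continuous nondecreasing map $A:I^n\to I$, for some $n\ge1$. A *scale* is a continuous strictly increasing function $\varphi:I\to\mathbb R$. We say that $A$ has *modulus* $\lambda>0$ in the scale $\varphi$ if

$$|\varphi(A(a))-\varphi(A(b))|\le\lambda\max_i|\varphi(a_i)-\varphi(b_i)|\qquad(a,b\in I^n).\tag{1}$$

It suffices to check (1) for $a\le b$, since $A(a)$ and $A(b)$ lie between $A(a\wedge b)$ and $A(a\vee b)$. An operation of modulus $1$ is *nonexpansive*.

Write $\widehat A$ for $A$ expressed in the positive coordinate $e^\varphi$. Then (1) is equivalent to

$$(\mathrm P_\lambda)\qquad f\ge\alpha g\ \Longrightarrow\ \widehat Af\ge\alpha^\lambda\widehat Ag,\qquad\alpha\in(0,1].$$

We use the same terms for operators on $I$-valued functions. Property $(\mathrm P_1)$ is *weak concavity*. For $\lambda<1$, $(\mathrm P_\lambda)$ is a case of property (P.1) of Le Van, Morhaim and Vailakis (2008), which requires $\widehat A(\alpha g)\ge\gamma\widehat Ag$ with $\gamma>\alpha$ for $\alpha<1$.

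Let $\mathcal A$ be a family of operations. Let $\mathcal G$ be the smallest set of maps $I\to I$ that contains the identity and the constants, and contains $y\mapsto A(G_1(y),\dots,G_n(y))$ whenever $A\in\mathcal A$ and $G_1,\dots,G_n\in\mathcal G$. Its elements are continuous and nondecreasing. By induction on the outer map, $\mathcal G$ is closed under composition. We assume:

(T) For all $y,z\in I$ there is a strictly increasing $G\in\mathcal G$ with $G(y)=z$.

A *repelling pair* for $G$ is a pair $a<b$ with $G(a)<a$ and $G(b)>b$.

**Theorem 2.1.** *Assume (T). There is a scale in which every $A\in\mathcal A$ is nonexpansive if and only if no $G\in\mathcal G$ has a repelling pair.*

*Proof.* In such a scale every $G\in\mathcal G$ is nonexpansive, which excludes repelling pairs.

Conversely, assume that there is no repelling pair. Fix $o\in I$. For small $\varepsilon>0$, call $[G(o),G(o+\varepsilon)]$, with $G\in\mathcal G$, a *cell*. For $a\le b$ let $N_\varepsilon(a,b)$ be the least number of cells covering $[a,b]$. It is finite, because (T) applied at $o+\varepsilon/2$ puts every point in the interior of a cell. Equivalently, $N_\varepsilon(a,b)$ is the least length $k$ of a *string* of cells $[l_j,u_j]$ with

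$$l_1\le a,\qquad l_{j+1}\le u_j\quad(j<k),\qquad u_k\ge b.$$

*Step 1.* For $A\in\mathcal A$ and $a\le b$ in $I^n$,

$$N_\varepsilon(A(a),A(b))\le\max_iN_\varepsilon(a_i,b_i).\tag{2}$$

Take a shortest string for each $[a_i,b_i]$, and make the lengths equal by repeating last cells. Apply $A$ to the left endpoints of the $j$-th cells, and to their right endpoints. The resulting interval is a cell by the definition of $\mathcal G$. By monotonicity these cells form a string for $[A(a),A(b)]$. This proves (2). By induction, $N_\varepsilon(G(a),G(b))\le N_\varepsilon(a,b)$ for all $G\in\mathcal G$.

*Step 2.* For $a\le b\le c$,

$$N_\varepsilon(a,c)\le N_\varepsilon(a,b)+N_\varepsilon(b,c)\le N_\varepsilon(a,c)+1.\tag{3}$$

The first inequality is clear. For the second, cut a string for $[a,c]$ at the first cell with $u_j\ge b$, and use that cell in both parts.

*Step 3.* If $a<b$, then $N_\varepsilon(a,b)\to\infty$ as $\varepsilon\to0$. By (T), choose $H\in\mathcal G$ with $H(a)<o<H(b)$. Suppose that $o+\varepsilon<H(b)$ and that a cell $[G(o),G(o+\varepsilon)]$ contains $[a,b]$. Then $(o,o+\varepsilon)$ is a repelling pair for $H\circ G$, which is impossible. So $N_\varepsilon(a,b)\ge2$ for small $\varepsilon$. Applying this to $m$ consecutive subintervals and using (3) gives $N_\varepsilon(a,b)\ge m+1$ for small $\varepsilon$.

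*Step 4.* Let $a<b$ and $a'\le b'$. By (T) and compactness, $[a',b']$ is covered by finitely many intervals $[G(a),G(b)]$, say $k$ of them. Step 1 gives

$$N_\varepsilon(a',b')\le kN_\varepsilon(a,b),$$

with $k$ independent of $\varepsilon$.

Fix $a_0<b_0$ and a free ultrafilter on $\mathbb N$. Along this ultrafilter, define

$$\mu(a,b)=\lim_n\frac{N_{1/n}(a,b)}{N_{1/n}(a_0,b_0)}.$$

By Step 4, $\mu(a,b)$ is finite, and positive when $a<b$. By Steps 2 and 3 it is additive. Hence $\mu(a,b)=\varphi(b)-\varphi(a)$ for a strictly increasing $\varphi$. Inequality (2) gives (1) with $\lambda=1$.

It remains to prove continuity. Being monotone, $\varphi$ is continuous at some $y$. Given $z$, take $G$ as in (T). Then $[G(y-\eta),G(y+\eta)]$ is a neighborhood of $z$ on which $\varphi$ varies by at most $\varphi(y+\eta)-\varphi(y-\eta)$. This tends to zero with $\eta$. ■

## 3 Applications to Dynamic Programming

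Consumption lies in a metric space $C$ and utility in an open interval $I$. A preference consists of an aggregator $W:C\times I\to I$ and a certainty equivalent $M$ on finitely supported lotteries over $I$. We write $M(p;y)$ for its value at the lottery that gives $y_i$ with probability $p_i$.

**Assumption (H1).** $W$ is continuous, and strictly increasing in $y$. For each $c$ there is $\kappa(c)\in I$ with $W(c,y)>y$ for $y<\kappa(c)$ and $W(c,y)<y$ for $y>\kappa(c)$. Moreover, $\kappa(C)=I$.

**Assumption (H2).** $M(p;y)$ is continuous in $(p,y)$ and strictly increasing in $y_i$ when $p_i>0$. The certainty equivalent of a sure outcome is that outcome.

Thus $\kappa(c)$ is the utility of consuming $c$ forever. The strict inequalities in (H1) make $\kappa$ continuous. The additive aggregator $W(c,y)=c+\beta y$, with $0<\beta<1$ and $C=I=\mathbb R$, satisfies (H1).

A *finite chain* consists of a stochastic matrix $P$, with rows $P_i$, and consumptions $c_1,\dots,c_n$. Its *solutions* are the fixed points in $I^n$ of

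$$(Tf)_i=W(c_i,M(P_i;f)).$$

From now on, $\mathcal A$ is the family of all operations $y\mapsto W(c,M(p;y))$.

**Lemma 3.1.** *Assume (H1)–(H2).*

*(i) Consider a finite chain. If a compact interval $I_0\subset I$ contains every $\kappa(c_i)$, then $I_0^n$ is invariant under $T$ and contains all solutions. There are a least and a greatest solution. If $f\le Tf$, some solution lies above $f$.*

*(ii) The family $\mathcal A$ satisfies (T).*

*(iii) Let $G\in\mathcal G$ be neither constant nor the identity. There is a finite chain with a distinguished state such that evaluation at that state maps the solutions bijectively onto the fixed points of $G$. Moreover, $G$ maps every sufficiently large compact subinterval of $I$ into itself.*

*Proof.* See Appendix. ■

### 3.1 General certainty equivalents

Call the preference *analytic* if $W(c,\cdot)$ and $M(p;\cdot)$ are real-analytic for each fixed $c$ and $p$, with $W_y>0$, and with $\partial M/\partial y_i>0$ when $p_i>0$. We write $r(J)$ for the spectral radius of a matrix $J$.

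**Theorem 3.1.** *Assume (H1)–(H2). The following are equivalent:*

*(i) On every finite chain the set of solutions is connected.*

*(ii) There is one scale in which the operators of all finite chains are weakly concave.*

*If they fail, the solution set of some finite chain has at least three connected components. If the preference is analytic, (i) and (ii) are also equivalent to:*

*(iii) Every finite chain has exactly one solution.*

*Proof.* Statement (ii) says that all operations in $\mathcal A$ are nonexpansive in one scale. Suppose it fails. By Theorem 2.1, some $G\in\mathcal G$ has a repelling pair $a<b$. Since $G$ preserves large compact intervals, it has fixed points below $a$, between $a$ and $b$, and above $b$. Neither $a$ nor $b$ is fixed. The chain of Lemma 3.1(iii) therefore has at least three components of solutions.

Assume (ii), and measure sup-distances in the scale $\varphi$. Let $f,g$ be solutions at distance $s$. The points of $I_0^n$ within $s/2$ of both form a nonempty compact box, which is invariant under $T$. By Tarski's theorem it contains a solution. Repeating this, we join $f$ to $g$ through solutions by arbitrarily small steps. The solution set is compact, so it is connected.

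Clearly (iii) implies (i). Finally, assume (ii) for an analytic preference. Suppose that the least and greatest solutions $f\le g$ of some chain differ, and let

$$s=\max_i\,[\varphi(g_i)-\varphi(f_i)]>0.$$

The set $B$ of maximizing states is absorbing. Indeed, suppose $i\in B$, $P_{ij}>0$ and $j\notin B$. Raise $g_j$ slightly, obtaining $g'$ still within $s$ of $f$. Then

$$\varphi((Tg')_i)>\varphi(g_i)=\varphi((Tf)_i)+s,$$

which contradicts (ii).

So $B$ contains a closed irreducible class on which uniqueness fails. Restricting to this class, and taking $f,g$ to be its extreme solutions, we may assume that $P$ is irreducible. Then $B$ contains all states, and $n\ge2$ by (H1).

For $\theta\in[0,s]$ put $f^\theta_i=\varphi^{-1}(\varphi(f_i)+\theta)$. The vector $Tf^\theta$ is within $\theta$ of $f$ and within $s-\theta$ of $g$. Hence $Tf^\theta=f^\theta$.

The Jacobian $J=T'(g)$ is nonnegative and irreducible. If $r(J)>1$, its Perron vector $e$ satisfies $T(g+te)\ge g+te$ for small $t>0$, which gives a solution larger than $g$. So $r(J)\le1$. By the Perron–Frobenius theorem, deleting the first row and column of $J$ leaves a matrix of spectral radius below one.

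The analytic implicit function theorem now solves equations $2,\dots,n$ uniquely near $g$, in the form $y_i=h_i(y_1)$. The analytic function $T_1(y_1,h(y_1))-y_1$ vanishes immediately to the left of $g_1$, because the $f^\theta$ are solutions. It therefore also vanishes to the right of $g_1$. This contradicts the maximality of $g$. ■

**Remark 3.1.** (i) Uniqueness implies connectedness. So uniqueness on all finite chains forces weak concavity in some scale, with no smoothness assumption.

(ii) The midpoint argument is standard for hyperconvex spaces; see Baillon (1988). The use of analyticity to exclude a bounded continuum of fixed points follows Lins (2021, Theorem 5.3).

### 3.2 Expected utility

We now take $M(p;y)=\sum_ip_iy_i$. A quasi-arithmetic certainty equivalent $\xi^{-1}(\mathbb E\,\xi(U))$ reduces to this case when utility is measured by $y=\xi(U)$.

A *gauge* is a concave function $v:I\to(0,\infty)$. Its scale $\varphi$ is a primitive of $1/v$. Where it is defined, we write

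$$y\oplus\theta=\varphi^{-1}(\varphi(y)+\theta).$$

This is the flow of $\dot y=v(y)$.

**Lemma 3.2.** *Let $\varphi$ be the scale of a gauge $v$, and let $s>0$. Take finitely many pairs with $0\le\varphi(b_i)-\varphi(a_i)\le s$, and weights $p_i>0$ summing to one. Then*

$$\varphi\Big(\sum p_ib_i\Big)-\varphi\Big(\sum p_ia_i\Big)\le s.$$

*If equality holds, then $b_i=a_i\oplus s$ for all $i$, and either the $a_i$ are all equal or $v$ is affine on $[\min a_i,\max b_i]$.*

*Proof.* See Appendix. ■

Suppose that each $W(c,\cdot)$ is $C^1$. At a solution $f$ of a finite chain, the Jacobian

$$T'(f)=\operatorname{diag}\big(W_y(c_i,(Pf)_i)\big)P$$

is the matrix of marginal discount factors. Let $\beta^*\in[0,\infty]$ be the supremum of $r(T'(f))$ over all finite chains and all their solutions.

**Theorem 3.2.** *Assume (H1) and expected utility, and let each $W(c,\cdot)$ be $C^1$ with $W_y>0$. For $0<\lambda<\infty$ the following are equivalent:*

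*(i) $\beta^*\le\lambda$.*

*(ii) Some gauge satisfies $W_y(c,y)v(y)\le\lambda v(W(c,y))$ for all $c,y$.*

*(iii) In some scale, every operation in $\mathcal A$ has modulus $\lambda$.*

*Proof.* (i)⇒(ii). Fix $o\in I$. Let $Z$ be the smallest convex subset of $I\times[0,\infty)$ that contains $(o,1)$ and $I\times\{0\}$, and is invariant under all the maps

$$(y,t)\mapsto\big(W(c,y),\,\lambda^{-1}W_y(c,y)t\big).$$

Put $v(y)=\sup\{t:(y,t)\in Z\}$. This function is concave, with values in $[0,\infty]$. It satisfies the inequality in (ii), and $v(o)\ge1$. Since $I$ is open, $v$ is positive everywhere, and it is finite everywhere if $v(o)<\infty$.

Let $(o,t)\in Z$. Choose $c_0$ with $\kappa(c_0)=o$, and put $t'=\lambda^{-1}W_y(c_0,o)t$. It suffices to show that $t'\le1$.

The construction of $(o,t')\in Z$ is recorded by a finite tree with positive edge probabilities and with consumption $c_0$ at the root. Each node has a label $(f_i,e_i)$. A leaf is either *marked*, with label $(o,1)$, or *constant*, with label $(z,0)$. At an internal node, summing over its children,

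$$f_i=W\Big(c_i,\sum p_jf_j\Big),\qquad e_i=\lambda^{-1}W_y\Big(c_i,\sum p_jf_j\Big)\sum p_je_j.$$

Make each constant leaf $(z,0)$ an absorbing state whose consumption satisfies $\kappa(c)=z$. Redirect the edges leading to marked leaves to the root. The root has first label $o$, so $f$ is a solution of the resulting chain.

Replace the root entry of $e$ by $1$, and let $J=T'(f)$. Then $(Je)_i=\lambda e_i$ away from the root, and $Je$ equals $\lambda t'$ at the root. Suppose $t'>1$. The support $B$ of $e$ consists of the states from which the root can be reached, so the principal submatrix $J_B$ is irreducible. We have $J_Be_B\ge\lambda e_B$, strictly at the root. Multiplying by the positive left Perron vector gives $r(J)\ge r(J_B)>\lambda$, contrary to (i).

(ii)⇒(iii). In the scale of $v$, the derivative of $W(c,\cdot)$ is $W_y(c,y)v(y)/v(W(c,y))\le\lambda$. Expectation is nonexpansive by Lemma 3.2.

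(iii)⇒(i). Given $y,z$, the proof of Lemma 3.1(ii) provides a map $G(t)=W(c,pt+(1-p)w)$ with $G(y)=z$ and $G'(y)>0$. It has modulus $\lambda$. Hence the upper and lower right Dini derivatives of $\varphi$ satisfy

$$G'(y)D^+\varphi(z)\le\lambda D^+\varphi(y),\qquad G'(y)D_+\varphi(z)\le\lambda D_+\varphi(y).$$

By Lebesgue's theorem $D^+\varphi$ is finite somewhere, so it is finite everywhere. If $D_+\varphi$ vanished somewhere, it would vanish everywhere, which is impossible for a continuous strictly increasing function.

Thus, at a solution $f$, there are constants $m,m'>0$ with

$$mt\le\varphi(f_i+t)-\varphi(f_i)\le m't$$

for all $i$ and all small $t>0$. For fixed $k$ we have $T^k(f+t\mathbf 1)=f+t\,T'(f)^k\mathbf 1+o(t)$, and $T^k$ has modulus $\lambda^k$. Letting $t\downarrow0$ gives $T'(f)^k\mathbf 1\le(m'/m)\lambda^k\mathbf 1$. Therefore $r(T'(f))\le\lambda$. ■

**Remark 3.2.** Theorem 3.2 is a nonlinear counterpart of the extremal norms of Barabanov (1988) and of the spectral radius formula of Berger and Wang (1992). Here the norm is replaced by a utility scale.

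We next allow choice and general state spaces. A *program* consists of a metric state space $X$, a correspondence $\Gamma$ from $X$ to a metric space of decisions, a consumption function $c(x,d)$ and a Borel transition probability $Q(\cdot\mid x,d)$. Its Bellman operator is

$$Tf(x)=\max_{d\in\Gamma(x)}W\Big(c(x,d),\int f\,dQ(\cdot\mid x,d)\Big).$$

**Assumption (H3).** $\Gamma$ is continuous with nonempty compact values, $c$ is continuous, and $Q$ is weakly continuous. There is an increasing sequence of compact sets $K_j$ such that every compact subset of $X$ lies in some $K_j$, and $Q(K_j\mid x,d)=1$ for $x\in K_j$ and $d\in\Gamma(x)$.

This is a stochastic version of Assumption (H3) of Le Van, Morhaim and Vailakis (2008). Returns may be unbounded above and below on $X$. By the maximum theorem, $T$ maps the set $\mathcal C(X,I)$ of continuous $I$-valued functions into itself.

Call the program *well posed* if $T$ has exactly one fixed point $\widehat f$ in $\mathcal C(X,I)$, and $T^nf\to\widehat f$ uniformly on compact sets for every $f\in\mathcal C(X,I)$.

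Let $C_0\subset C$ be nonempty and compact, and let $I_0\subset I$ be a compact interval containing $\kappa(C_0)$. Define

$$\Delta_0=\{(a,b)\in I_0^2:a\le b\},\qquad\Delta_{n+1}=\{(W(c,a),W(c,b)):c\in C_0,\ (a,b)\in\operatorname{co}\Delta_n\}.$$

These sets are compact and decreasing. Put $\Delta=\bigcap_n\Delta_n$.

**Lemma 3.3.** *Assume (H1) and expected utility.*

*(i) Each point of $\Delta$ has the form $(W(c,a),W(c,b))$ with $c\in C_0$ and $(a,b)\in\operatorname{co}\Delta$.*

*(ii) If $\Delta$ lies in the diagonal for every choice of $C_0$ and $I_0$, then every program satisfying (H3) is well posed.*

*Proof.* See Appendix. ■

The next proposition replaces the strict inequality on which contraction and strict concavity arguments rely.

**Proposition 3.1.** *Assume (H1) and expected utility, and let each $W(c,\cdot)$ be real-analytic. Suppose that every finite chain has one solution, and that each $W(c,\cdot)$ is nonexpansive in the scale of a single gauge. Then $\Delta$ lies in the diagonal.*

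*Proof.* See Appendix. ■

**Theorem 3.3.** *Assume (H1) and expected utility, and let each $W(c,\cdot)$ be real-analytic with $W_y>0$. The following are equivalent:*

*(a) Every finite chain has exactly one solution.*

*(b) Every program satisfying (H3) is well posed.*

*(c) There is one scale in which the Bellman operators of all programs satisfying (H3) are weakly concave.*

*(d) There is a concave function $v:I\to(0,\infty)$ with*

$$W_y(c,y)\,v(y)\le v(W(c,y))\qquad\text{for all }(c,y)\in C\times I.$$

*(e) $\beta^*\le1$.*

*If they fail, some finite chain has at least three solutions.*

*Proof.* Theorem 3.1, and Theorem 3.2 with $\lambda=1$, give the equivalence of (a), (d) and (e), as well as the last assertion. Finite chains are programs, so (b) implies (a), and (c) implies (a) by Theorem 3.1.

Assume (d). Then (a) holds too, and Proposition 3.1 and Lemma 3.3 give (b). To obtain (c), let $f\le g$ be continuous. For $x\in K_j$, the pair $(\int f\,dQ,\int g\,dQ)$ is a finite convex combination of points of the compact set $(f,g)(K_j)$. By Lemma 3.2, integration is therefore nonexpansive in the scale of $v$. So are the maps $W(c,\cdot)$ and maximization over $d$. ■

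**Remark 3.3.** (i) The fixed point in (b) is the value function. This is shown at the end of Section 4.3.

(ii) Condition (d) is linear in $v$ and refers to no environment. If $I=\mathbb R$, every gauge is constant. In that case the weak Blackwell condition $W_y\le1$ is necessary and sufficient.

(iii) Analyticity cannot be dropped. Let $C=I=\mathbb R$ and $W(c,y)=y+g(c-y)$, where $g$ is smooth and odd, $0\le g'\le1/2$, $g'(0)>0$, and $g=1$ on $[3,\infty)$. Then (d) holds with $v=1$. But the chain alternating between $c=10$ and $c=-10$ has the solutions $(t+1,t)$ for all $|t|\le1$.

(iv) The boundary case $\beta^*=1$ occurs in standard models. Take the preferences of Epstein and Zin (1989), with discount factor $\beta$, consumption $c>0$, risk aversion $\gamma\ne1$ and substitution exponent $\rho\ne0$. Put $\theta=(1-\gamma)/\rho$ and $y=\operatorname{sign}(1-\gamma)U^{1-\gamma}$. Then

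$$|W|=\big((1-\beta)c^\rho+\beta|y|^{1/\theta}\big)^\theta,\qquad\beta^*=\max\{\beta,\min\{1,\beta^\theta\}\}.$$

For the upper bound, use the gauge $|y|^{1-1/\theta}$ when $\theta\ge1$, the gauge $1$ when $0<\theta<1$, and the gauge $|y|$ when $\theta<0$.

For the lower bound, a one-state chain gives $\beta^*\ge\beta$. Letting $c^\rho\to0$ in Theorem 3.2(ii) gives $kv(y)\le\lambda v(ky)$ with $k=\beta^\theta$. Every gauge satisfies $v(ky)\le\max\{1,k\}v(y)$, so $\lambda\ge\min\{1,k\}$.

Hence, when $\gamma>1$ and $\rho>0$, no scale gives a modulus below one uniformly in $c$.

The test also yields exact thresholds. Consider the recursion

$$U=u+\beta\,\xi^{-1}\big(\mathbb E\,\xi(U')\big),\qquad0<\beta<1,$$

where the return $u$ ranges over $\mathbb R$ and $\xi:\mathbb R\to\mathbb R$ is real-analytic with $\xi'>0$. Let $m=\xi'\circ\xi^{-1}$, defined on $I=\xi(\mathbb R)$. Let $\overline m$ be its least concave majorant, or $+\infty$ if there is none.

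**Corollary 3.1.** *For this recursion, every program satisfying (H3) is well posed if and only if $\beta\,\overline m\le m$. This holds for every $\beta<1$ if and only if absolute risk aversion $-\xi''/\xi'$ is nondecreasing.*

*Proof.* Here $W(u,y)=\xi(u+\beta\xi^{-1}(y))$, which satisfies (H1), and $W_y=\beta m(W)/m(y)$. For fixed $y$, $W$ takes every value in $I$. So (d) reads $\beta\sup(v/m)\le\inf(v/m)$. After normalizing $v$, this says $m\le v\le m/\beta$. Such a concave $v$ exists exactly when $\beta\overline m\le m$.

This holds for all $\beta<1$ exactly when $m$ is concave. Finally, $m'(\xi(x))=\xi''(x)/\xi'(x)$. ■

**Remark 3.4.** Nondecreasing absolute risk aversion is the sufficient condition of Marinacci and Montrucchio (2010). Corollary 3.1 shows that, in this setting, it is necessary if all discount factors are allowed.

For example, let $\xi(x)=-e^{-x}-e^{-2x}$, which has decreasing absolute risk aversion. The ratio $m(y)/|y|$ increases with $|y|$ from $1$ to $2$, so $\overline m(y)=2|y|$. All programs satisfying (H3) are well posed when $\beta\le1/2$. For every $\beta>1/2$, some finite chain has at least three solutions.

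### 3.3 Strict concavity and time perspective

One may ask whether well-posedness always yields a scale with the strict property (P.1). It does not. On $[0,3]^2$ define

$$W(c,y)=y+\frac1{50}\min\Big\{(1+c-y)^3-1,\ \frac{1+c}{3}\Big\}.\tag{4}$$

This function is continuous and strictly increasing in $c$. Its slopes in $y$ lie in $[1/25,1]$, and $W(c,y)-y$ has the sign of $c-y$. It maps $[0,3]^2$ onto $[0,3]$, and its restriction to $C=I=(0,3)$ satisfies (H1) with $\kappa(c)=c$.

**Theorem 3.4.** *Let $W$ be given by (4).*

*(i) Under expected utility, every program satisfying (H3) is well posed. Moreover, $W$ generates a utility $U$ on $[0,3]^{\mathbb N}$ that is continuous in the product topology, is strictly increasing in each coordinate, and satisfies $U(c_0,c_1,\dots)=W(c_0,U(c_1,\dots))$.*

*(ii) In every scale $\varphi$ in which all the maps $W(c,\cdot)$, $0<c<3$, are nonexpansive,*

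$$\varphi(W(2,b))-\varphi(W(2,a))=\varphi(b)-\varphi(a)\qquad(1\le a<b\le3/2).$$

*Proof.* (i) The definition of $\Delta$ and Lemma 3.3(i) apply without change to $C_0=I_0=[0,3]$. Smaller choices give smaller sets.

Suppose $s=\max_\Delta(b-a)>0$, and take the least $a$ with $(a,a+s)\in\Delta$. Write this pair as $(W(c,m),W(c,m'))$ with $(m,m')\in\operatorname{co}\Delta$. Since $W(c,\cdot)$ has slopes at most one, $m'-m=s$. So $(m,m')$ is a mixture of pairs of $\Delta$ with gap $s$, and $m\ge a$.

Also, $W(c,y)-y$ is constant on $[m,m']$. The first entry of the minimum in (4) is strictly decreasing in $y$, so the second is active. Thus $a=m+(1+c)/150>m$, a contradiction.

Hence $\Delta$ lies in the diagonal, and Lemma 3.3(ii) gives well-posedness. The values of $W(c_0,\cdot)\circ\dots\circ W(c_{n-1},\cdot)$ at $0$ and $3$ form a pair in $\Delta_n$. These compositions therefore converge, uniformly in the consumption sequence, to a function $U$ with the stated properties.

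(ii) Put $\tau=1/50$. For $z\in[a+\tau,b+\tau]$ and small $h\ge0$,

$$W(z-1,z+h)=z-\tau+h-\tau h^3.$$

Nonexpansiveness gives

$$\varphi(z-\tau+h-\tau h^3)-\varphi(z-\tau)\le\varphi(z+h)-\varphi(z).$$

Integrate over $z\in[a+\tau,b+\tau]$, divide by $h$ and let $h\downarrow0$. By continuity of $\varphi$,

$$\varphi(b)-\varphi(a)\le\varphi(b+\tau)-\varphi(a+\tau).$$

On $[1,3/2]$ we have $W(2,y)=y+\tau$. Nonexpansiveness of $W(2,\cdot)$ gives the reverse inequality. ■

**Remark 3.5.** The utility $U$ satisfies the postulates of Koopmans (1960): uniform continuity, sensitivity, limited non-complementarity, stationarity, and the existence of best and worst programs. By (ii), there is no scale in which a one-period postponement strictly reduces every utility difference. So the weak time perspective of Koopmans, Diamond and Williamson (1964) cannot be improved to strong time perspective under those postulates.

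## 4 Appendix-Proofs

### 4.1 Lemma 3.1

*Proof.* (i) If $I_0=[l,u]$ contains $\kappa(c)$, then $W(c,l)\ge l$ and $W(c,u)\le u$. Since $M$ lies between the extreme outcomes, $I_0^n$ is invariant.

If $f_i$ is the largest coordinate of a solution, then $f_i\le W(c_i,f_i)$, so $f_i\le\kappa(c_i)$. The smallest coordinate is treated likewise. Tarski's theorem gives the extreme solutions. If $f\le Tf$, the iterates of $f$ increase inside an invariant box and converge to a solution.

(ii) Given $y,z$, choose $c$ with $\kappa(c)=z$. If $y=z$, take $G=W(c,\cdot)$. Otherwise choose $w\in I$ with $z$ strictly between $y$ and $w$. By continuity there is $p\in(0,1)$ with $M((p,1-p);(y,w))=z$. Take

$$G(t)=W\big(c,M((p,1-p);(t,w))\big).$$

(iii) The construction of $G$ is a finite tree. Each internal node carries a consumption and a lottery over its children. Each leaf carries either a constant or the variable $y$.

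Take as states the internal nodes and the constant leaves. Make a leaf with constant $z$ absorbing, with a consumption such that $\kappa(c)=z$. Redirect all edges leading to variable leaves to the root, adding probabilities where necessary.

In any solution the constant leaves have their prescribed values. The value $y$ at the root then determines all other values recursively, and the equation at the root is $y=G(y)$. Conversely, each fixed point of $G$ defines a solution in this way.

Finally, $G$ preserves any compact interval that contains the constants and the numbers $\kappa(c)$ occurring in the tree. ■

### 4.2 Lemma 3.2

*Proof.* Let $s_i=\varphi(b_i)-\varphi(a_i)$. For $t\in[0,1]$ put $y_i(t)=a_i\oplus ts_i$ and $y(t)=\sum p_iy_i(t)$. By concavity,

$$y'(t)=\sum p_is_iv(y_i(t))\le s\sum p_iv(y_i(t))\le s\,v(y(t)).$$

So $(\varphi\circ y)'\le s$, which gives the inequality.

If equality holds, continuity makes both inequalities above equalities for every $t$. Then $s_i=s$ for all $i$, and $v$ is affine on each interval

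$$[(\min a_i)\oplus ts,\ (\max a_i)\oplus ts].$$

If the $a_i$ are not all equal, the interiors of these intervals cover $(\min a_i,\max b_i)$. Hence $v$ is locally affine there, and so affine on the closure. ■

### 4.3 Lemma 3.3

*Proof.* (i) A point of $\Delta$ is, for each $n$, the image under some $c_n\in C_0$ of a convex combination of three points of $\Delta_n$, by Carathéodory's theorem. Pass to a subsequence along which the consumptions, the weights and the three points converge. The limit points belong to $\Delta$.

(ii) Fix $j$ and work on $K_j$. The consumptions feasible there form a compact set $C_0$. Given $f$, choose $I_0=[l,u]$ containing $\kappa(C_0)$ and $f(K_j)$. By compactness,

$$\varepsilon_n:=\max_{(a,b)\in\Delta_n}(b-a)\to0.$$

The continuous functions $l_n=T^nl$ increase, the functions $u_n=T^nu$ decrease, and $l_n\le T^nf\le u_n$.

We claim that for each $x\in K_j$ there is $(a,b)\in\Delta_n$ with

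$$a\le l_n(x)\le u_n(x)\le b.$$

This is true for $n=0$. Assume it for $n$, and let $d$ attain the maximum in $Tu_n(x)$. The set $\operatorname{co}\Delta_n+(\mathbb R_+\times\mathbb R_-)$ is closed and convex, and contains all values of $(l_n,u_n)$. It therefore contains their integral against $Q(\cdot\mid x,d)$. So some $(a,b)\in\operatorname{co}\Delta_n$ satisfies $a\le\int l_n\,dQ$ and $\int u_n\,dQ\le b$. Then

$$W(c(x,d),a)\le l_{n+1}(x)\le u_{n+1}(x)\le W(c(x,d),b),$$

which proves the claim.

Consequently $u_n-l_n\le\varepsilon_n$. The sequences $l_n$, $u_n$ and $T^nf$ converge uniformly to one continuous function. It is a fixed point, by uniform continuity of $W$ on $C_0\times I_0$. Any two continuous functions on $K_j$ take values in a common $I_0$, so this fixed point is unique and does not depend on $f$.

The fixed points on the sets $K_j$ thus agree. They define a function $\widehat f$ that is continuous on every compact set, hence on the metric space $X$. ■

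To justify Remark 3.3(i), apply the same induction to any Borel plan starting in $K_j$. Its $n$-period utilities with terminal values $l$ and $u$ are monotone in $n$ and differ by at most $\varepsilon_n$. Their common limit is the lifetime utility of the plan, and it is at most $\lim T^nu=\widehat f$. By the measurable maximum theorem, some Borel stationary policy attains the maximum in $T\widehat f$. Its $n$-period utility with terminal value $\widehat f$ equals $\widehat f$ for every $n$, so its lifetime utility is $\widehat f$.

### 4.4 Proposition 3.1

*Proof.* Let $v$ be the gauge and $\varphi$ its scale. Suppose that

$$s=\max_{(a,b)\in\Delta}[\varphi(b)-\varphi(a)]>0.$$

The set $E=\{a:(a,a\oplus s)\in\Delta\}$ is nonempty and compact.

*Step 1: Each point of $E$ is generated by points of $E$.* Let $a\in E$. By Lemma 3.3(i),

$$(a,a\oplus s)=(W(c,m),W(c,m'))$$

for some $c\in C_0$ and $(m,m')\in\operatorname{co}\Delta$. Lemma 3.2 gives $\varphi(m')-\varphi(m)\le s$. Since $W(c,\cdot)$ is nonexpansive, equality holds. Comparing with both endpoints, we obtain

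$$W(c,m\oplus\theta)=a\oplus\theta\qquad(0\le\theta\le s).$$

By the equality case of Lemma 3.2, $m$ is a convex combination of points $a_i\in E$. Moreover, either $m\in E$, or $v$ is affine on $[\min a_i,(\max a_i)\oplus s]$.

Consider the maximal subintervals $L$ of $I_0$ on which $v$ is affine and whose length in the scale $\varphi$ is at least $s$. They are closed and have disjoint interiors, so there are finitely many. For each of them, the set

$$E_L=\{e\in E:[e,e\oplus s]\subseteq L\}$$

is compact. Let $F$ be the finite set of minima and maxima of the nonempty sets $E_L$.

If $m\notin E$, then $m$ lies between the minimum $e$ and the maximum $e'$ of some $E_L$, say $m=pe+(1-p)e'$. On $L$ the equation $\dot y=v(y)$ is affine, so

$$m\oplus\theta=p(e\oplus\theta)+(1-p)(e'\oplus\theta)\qquad(0\le\theta\le s).$$

We can therefore choose, for each $a\in E$, a consumption $c_a\in C_0$ and a lottery $\pi_a$ on $E$ such that

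$$W\Big(c_a,\sum_e\pi_a(e)\,(e\oplus\theta)\Big)=a\oplus\theta\qquad(0\le\theta\le s),\tag{5}$$

where $\pi_a$ is either a point mass or is supported on $F$.

*Step 2: There is an infinite deterministic path.* Suppose that, from every point of $E$, following the point masses leads in finitely many steps to a lottery that is not a point mass. Fix $a_0\in E$. The points reachable from $\{a_0\}\cup F$ then form a finite chain. By (5), $a\mapsto a\oplus\theta$ is a solution of this chain for every $\theta\in[0,s]$. This contradicts uniqueness.

Hence the set $\Omega$ of sequences $(a_t,c_t)_{t\ge0}$ in $E\times C_0$ satisfying

$$W(c_t,a_{t+1}\oplus\theta)=a_t\oplus\theta\qquad(t\ge0,\ 0\le\theta\le s)$$

is nonempty. It is compact, metrizable and invariant under the shift.

Birkhoff's recurrence theorem states that a continuous self-map of a nonempty compact metric space has a recurrent point; see Furstenberg (1981, Chapter 1). Take such a point of $\Omega$, and put $\alpha_t=\varphi(a_t)$. Then

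$$\liminf_{t\to\infty}|\alpha_t-\alpha_0|=0.$$

*Step 3: Two return maps commute.* For $t<t'$ let

$$G_{t,t'}=W(c_t,\cdot)\circ\dots\circ W(c_{t'-1},\cdot).$$

Its fixed points correspond to the solutions of a deterministic cycle, so it has exactly one. Since it preserves large compact intervals, it moves points up below this fixed point and down above it.

In the coordinate $\varphi$, the map $G_{t,t'}$ acts on $[\alpha_{t'},\alpha_{t'}+s]$ as translation by $\alpha_t-\alpha_{t'}$. In particular $\alpha_t\ne\alpha_{t'}$. We can therefore choose $0<t_1<t_2$ with

$$|\alpha_{t_2}-\alpha_0|<|\alpha_{t_1}-\alpha_0|<s/10.$$

Put $G=G_{0,t_1}$ and $H=G_{t_1,t_2}$. On $[\alpha_0+s/10,\ \alpha_0+9s/10]$ they act as translations by $\alpha_0-\alpha_{t_1}$ and $\alpha_{t_1}-\alpha_{t_2}$ respectively. These two numbers have opposite signs and absolute values below $s/5$. So $G$ and $H$ commute on the interval with coordinates $[\alpha_0+2s/5,\ \alpha_0+3s/5]$.

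In the original coordinate, $G\circ H$ and $H\circ G$ are real-analytic on $I$. Hence they agree on all of $I$. It follows that $H$ maps the unique fixed point of $G$ to itself, so the two maps have the same fixed point. They must then move every other point in the same direction. This contradicts the opposite signs of the two translations. ■
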